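# A one-cut proof of the concise formulation theorem for clique partitioning problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Clique Partitioning Problem (CPP) asks for a partition of an edge-weighted complete graph with maximum total weight inside the parts. Koshimura, Watanabe, Sakurai and Yokoo (Constraints, 27, 99–115, 2022) proved that its standard Integer Linear Programming (ILP) formulation keeps the same optimal solutions if the constraint $x_{i,j}+x_{j,k}-x_{i,k}\le 1$, written with $i<k$, is imposed only when the weight $w_{j,k}$ is non-negative. Their proof first connects each component of an optimal solution by non-negative edges and then uses induction on path length. In this paper, we prove the same theorem, for arbitrary real weights, without components, paths or induction. If a feasible solution violates transitivity, we take the smallest vertex at an end of a violated constraint and delete the edges leaving its closed neighborhood. The result is feasible and strictly better. The same step proves the correctness of the three other formulations of Koshimura et al., and a fractional version extends the theorem to the linear programming relaxations.

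**Keywords** Clique partitioning problem · Integer linear programming · Transitivity constraints · Pivoting

## 1 Introduction

In a Clique Partitioning Problem (CPP), each pair of vertices has a weight of either sign, and the vertices are to be grouped so that the total weight within the groups is as large as possible. Its applications include correlation clustering [2], group technology [10] and community detection [3].

The standard Integer Linear Programming (ILP) formulation, due to Grötschel and Wakabayashi [5], needs $3\binom n3$ transitivity constraints for $n$ vertices. Miyauchi and Sukegawa [8] showed that a constraint can be omitted when both edges in its premise are negative, and that this remains true for the Linear Programming (LP) relaxation. Miyauchi et al. [7] omitted further constraints at the price of a post-processing step. Nguyen et al. [9] obtained related reductions for partitioning sparse graphs.

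Koshimura et al. [6] then showed that it suffices to test the sign of just one of the two edges, chosen by the numbering of the vertices. Their main theorem states that the resulting formulation, CP($G$), has exactly the optimal solutions of the standard one. Their proof is the simplest earlier one that we know. More recently, Sukegawa [11] proved that one may instead keep the constraints whose two premise edges have non-negative total weight, using minimum cuts, contraction and induction on the number of vertices. His family of constraints and that of CP($G$) are incomparable.

In this paper, we give a simpler proof of the main theorem of [6]. The original proof has two stages, a cut argument and an induction along paths. We show that one explicit cut already improves any feasible solution that is not transitive. The second stage therefore disappears, together with the notions of reachability that link the two stages. We also recover the other correctness theorems of [6] and prove the LP version of the main theorem, which is not stated there. No earlier result is assumed.

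Two ingredients come from earlier work. The observation that deleting a cut preserves feasibility is used in [6, 8, 11]. Separating the neighborhood of a *pivot* vertex is the basic step of the correlation clustering algorithm of Ailon et al. [1], and Cohen-Addad et al. [4] use a metric version of that step. Our contribution is a choice of pivot for which every deleted edge is negative.

## 2 Model

Let $G=(V,E,w)$ be the complete graph on $V=\{1,\dots,n\}$ with weights $w:E\to\mathbb R$. Subscripts denote unordered pairs, so $w_{i,j}=w_{j,i}$, and likewise $x_{i,j}=x_{j,i}$ for a vector $x$ indexed by $E$. We write $w\cdot x=\sum_{e\in E}w_ex_e$. An edge $e$ is *selected* by $x\in\{0,1\}^E$ if $x_e=1$.

A partition of $V$ into *clusters* is represented by the vector that selects exactly the edges inside the clusters. The CPP is to maximize $w\cdot x$ over such vectors.

## 3 Existing concise ILP formulations

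For distinct vertices $i,j,k$, the *transitivity constraint* of the triple $(i,j,k)$ is

$$x_{i,j}+x_{j,k}-x_{i,k}\le 1. \tag{1}$$

We call $i$ and $k$ the *ends* of the triple and $j$ its *middle*. The triples $(i,j,k)$ and $(k,j,i)$ give the same constraint, so each constraint can be written in exactly one way with $i<k$.

Each formulation below maximizes $w\cdot x$ over $x\in\{0,1\}^E$ subject to some of these constraints.

| Formulation | For $i<k$ and $j\notin\{i,k\}$, (1) is imposed |
|---|---|
| P($G$) [5] | always |
| RP($G$) [8] | if $w_{i,j}\ge0$ or $w_{j,k}\ge0$ |
| CP($G$) [6] | if $w_{j,k}\ge0$ |
| CP\*($G$) [6] | if $w_{j,k}>0$ |

The feasible solutions of P($G$) are the vectors of partitions. In [6], the constraints of CP($G$) and CP\*($G$) are listed in three families indexed by $a<b<c$. These are the cases $(i,j,k)=(a,b,c)$, $(b,a,c)$ and $(a,c,b)$ of the table.

## 4 New proof

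### 4.1 Overview of the main idea

Call a triple $(i,j,k)$ of distinct vertices *bad* for $x$ if $x$ violates (1), whether or not the formulation imposes that constraint. For a 0-1 vector, this means $x_{i,j}=x_{j,k}=1$ and $x_{i,k}=0$. For a vertex $i$, put

$$D_i=\{\{j,k\} : (i,j,k)\text{ is bad for }x\}.$$

For any $i$, the set $D_i$ is a cut in the graph of selected edges, so it can be deleted safely. If $i$ is the smallest end of a bad triple, then every bad triple $(i,j,k)$ has $i<k$. The edge $\{j,k\}$ is then precisely the one whose sign CP($G$) tests, so it must be negative if $x$ is feasible.

**Example 1** Let $n=4$ and $w_{1,2}=w_{3,4}=3$, and give all other edges weight $-1$. Select $\{1,2\}$, $\{2,3\}$, $\{2,4\}$ and $\{3,4\}$, for a value of 4. Up to reversal, the bad triples are $(1,2,3)$ and $(1,2,4)$, and CP($G$) permits both. Deleting $D_1=\{\{2,3\},\{2,4\}\}$ gives a feasible solution of value 6. The choice of pivot matters: deleting $D_3=\{\{1,2\}\}$ would lower the value to 1.

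For comparison, the proof in [6] splits an optimal solution into components, applies cut deletion to an arbitrary bipartition of a component, and deduces that any two of its vertices are joined by a path of selected non-negative edges. Induction on the length of this path then shows that the component is complete. Of these steps, we keep only the check that deleting a cut is safe.

### 4.2 CP($G$)

**Lemma 1** *For any $x\in\{0,1\}^E$ and $i\in V$, setting the variables of $D_i$ to 0 creates no new bad triple.*

**Proof** Let $S=\{i\}\cup\{j\ne i: x_{i,j}=1\}$. A selected edge $\{j,k\}$ has $j\in S$ and $k\notin S$ exactly when $(i,j,k)$ is bad, so $D_i$ is the set of selected edges leaving $S$. After the deletion, the three vertices of a bad triple, being joined by two selected edges, lie all inside $S$ or all outside $S$. None of their variables has changed, so the triple was already bad. ∎

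The main theorem follows by choosing $i$.

**Theorem 1** ([6, Theorem 1]) *For all real weights, the optimal solutions of* CP($G$) *are exactly those of* P($G$).

**Proof** Let $x$ be optimal for CP($G$), and suppose that it has a bad triple. Let $i$ be the smallest vertex that is an end of a bad triple, so that $D_i\neq\emptyset$. Every bad triple $(i,j,k)$ has $i<k$, and hence $w_{j,k}<0$, since CP($G$) would otherwise forbid it. Setting the variables of $D_i$ to 0 therefore strictly increases $w\cdot x$. It preserves feasibility by Lemma 1, which is a contradiction.

Thus every optimal solution of the relaxation CP($G$) is feasible for P($G$). The two problems therefore have the same optimal value and the same optimal solutions. ∎

The feasible set of RP($G$) lies between those of P($G$) and CP($G$), which gives the following.

**Corollary 1** ([6, 8]) *The optimal solutions of* P($G$), RP($G$) *and* CP($G$) *coincide.*

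The proof of the main theorem is now complete. The remaining subsections apply the same step to other formulations.

### 4.3 CP\*($G$)

An optimal solution $x$ of CP\*($G$) may have bad triples when some weights are zero. Let $H$ be the set of positive-weight edges selected by $x$. The post-processing procedure pp of [7] returns the vector $z$ of the partition of $V$ into the connected components of $(V,H)$.

**Theorem 2** ([6, Theorem 3]) *If $x$ is optimal for* CP\*($G$)*, then $z$ is optimal for* P($G$).

**Proof** Starting from $x$, and as long as the current vector has a bad triple, delete its set $D_i$, where $i$ is the smallest end of a bad triple. By Lemma 1, the vector stays feasible for CP\*($G$). Each deleted edge $\{j,k\}$ comes from a bad triple $(i,j,k)$ with $i<k$, so $w_{j,k}\le0$. Every round deletes an edge, so the process ends at the vector $y\le x$ of a partition, and $y$ still selects all of $H$.

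Each component of $(V,H)$ thus lies in a cluster of $y$, which gives $z\le y\le x$. Since $z$ selects all of $H$, it arises from $x$ by deleting only non-positive edges, and so $w\cdot z\ge w\cdot x$. As $z$ is feasible for P($G$) and $x$ is optimal for a relaxation of P($G$), the vector $z$ is optimal. ∎

### 4.4 ACP($G$)/ACP\*($G$)

The adaptive formulation ACP($G$) of [6] gives each vertex $v$ a score $s(v)$, the number of non-negative edges at $v$. For a triple $(i,j,k)$ with $i<k$, it tests the edge $\{j,k\}$ if $s(i)>s(k)$, and the edge $\{i,j\}$ otherwise. It imposes (1) when the tested edge is non-negative. ACP\*($G$) is the analogous formulation in which the tested edge must be positive. The particular score plays no role in the next proof.

**Theorem 3** ([6, Theorems 5 and 6]) *The optimal solutions of* ACP($G$) *are exactly those of* P($G$)*. Applying* pp *to an optimal solution of* ACP\*($G$) *gives an optimal solution of* P($G$).

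**Proof** List the vertices by decreasing score, breaking ties by decreasing index. The tested edge always joins the middle of the triple to the end that comes later in this list. After renumbering the vertices along the list, ACP($G$) becomes CP($G$) and ACP\*($G$) becomes CP\*($G$). Neither P($G$) nor pp depends on the numbering, so Theorems 1 and 2 apply. ∎

Reversing the numbering likewise covers the variant in [6] that always tests $\{i,j\}$. Our argument does rely on a linear order of the vertices. The path induction of [6] would also allow the tested end to be chosen arbitrarily for each pair $\{i,k\}$, but none of the formulations defined there needs this freedom.

### 4.5 LP relaxations

The LP relaxation of a formulation replaces $x\in\{0,1\}^E$ by $x\in[0,1]^E$. To delete a cut fractionally, we view $1-x$ as a distance. As in the pivot step of [4], we fix the distances at the pivot and adjust the third side of each triangle, here only upward.

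**Theorem 4** *For all real weights, the LP relaxations of* CP($G$) *and* P($G$) *have the same optimal solutions.*

**Proof** Let $x$ be optimal for the LP relaxation of CP($G$). Such a vector exists by compactness, and as before it suffices to show that it has no bad triple. Put $d_e=1-x_e$ for $e\in E$ and $d_{v,v}=0$ for $v\in V$. Then (1) is the triangle inequality $d_{i,k}\le d_{i,j}+d_{j,k}$.

Suppose that there is a bad triple, and let $i$ be the smallest end of one. Define

$$\rho_{j,k}=|d_{i,j}-d_{i,k}|,\qquad d'_{j,k}=\max\{d_{j,k},\rho_{j,k}\}\in[0,1].$$

The vector $\rho$ satisfies every triangle inequality. Hence, whenever $d_{a,c}\le d_{a,b}+d_{b,c}$, both $d_{a,c}$ and $\rho_{a,c}$ are at most $d'_{a,b}+d'_{b,c}$, and so is $d'_{a,c}$. Thus $x'=1-d'$ is feasible, and $x'\le x$.

Name the endpoints of an edge $\{j,k\}$ so that $d_{i,j}\le d_{i,k}$. Its variable decreases exactly when $d_{i,k}>d_{i,j}+d_{j,k}$. This inequality forces $i\notin\{j,k\}$ and says that $(i,j,k)$ is bad. By the choice of $i$, there is at least one such edge, and each has $i<k$ and hence $w_{j,k}<0$. Therefore $w\cdot x'>w\cdot x$, which is a contradiction. ∎

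By the renumbering in Section 4.4, Theorem 4 also holds for ACP($G$). By inclusion of the feasible sets, it implies the LP result of [8] for RP($G$).

## 5 Conclusions

We proved the main theorem of Koshimura et al. by deleting one explicit cut, the one around the neighborhood of the smallest end of a bad triple. This choice replaces both the connectivity statement and the path induction of the original proof. The same step establishes the correctness of CP\*($G$) and ACP\*($G$) with post-processing, and of ACP($G$). Its fractional version shows that the constraints omitted by CP($G$) and ACP($G$) do not affect the LP bound. It would be interesting to know whether Sukegawa's theorem [11], which our argument does not cover, also has a proof by a single explicit cut.
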